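# Nonparametric Exposure–Response Estimation under Spatial Confounding via Basis Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmeasured spatial confounding is hardest to remove when the exposure is a smooth function of location and the confounder may be rougher. Burman, Ogburn and Datta showed that a linear effect can still be estimated consistently if a plurality of the functions in a spatial basis are unconfounded, and they left nonlinear effects open. We extend their theorem from a slope to a whole exposure–response curve. The obstacle is that an unconfounded basis function now also votes for many false curves. We prove that, for almost every realization of a Matérn-type exposure, distinct smooth curves share a vanishing fraction of their voters. Voting therefore recovers the curve under a plurality rule with a margin, even if the unconfounded basis functions are a small minority. For periodic exposures of smoothness $\nu>\max(2,k/2)$ in dimension $k\ge2$, we estimate a marginal effect of smoothness $b\ge\nu-1$ at rate $n^{-b/(2b+2\nu+k)}$. No estimator achieves a better exponent, even when 99% of the basis functions are unconfounded.

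## 1 Introduction

Many environmental studies ask how an outcome responds to an exposure that varies over space. Unmeasured variables that vary over the same region can bias the answer, a problem known as *spatial confounding*. The response is often nonlinear, so a whole curve has to be separated from the confounder.

Following Clayton et al. (1993) and Paciorek (2010), most remedies rely on a difference of scales. They assume that the exposure has non-spatial variation or is unconfounded at high frequencies (Dupont et al., 2022; Guan et al., 2023; Datta and Stein, 2025). Work on nonlinear effects makes similar demands. Gilbert et al. (2021) use non-spatial variation, Woodward et al. (2024) use a known unconfounded component of the exposure, and Huang (2026) assumes that confounding is negligible in the Cameron–Martin sense.

Burman et al. (2025) instead used the plurality rule for invalid instruments (Hartwig et al., 2017; Guo et al., 2018). Each of $d$ basis functions proposes a slope, and their Theorem 1 states that the mode of the proposals is consistent for fixed $d$. Their revised paper and Burman et al. (2026) add root-$n$ normality, still for one slope and fixed $d$. Liang et al. (2022) and Mei et al. (2026) give voting rules for a fixed number of linear effects. Hartford et al. (2021) allow nonlinear effects when each valid instrument identifies the effect by itself, which one basis function cannot do. For time series, Schur and Peters (2024) remove sparse confounding by robust linear regression in the frequency domain. That regression can also be applied to a finite expansion of a nonlinear effect. We recall such an extension from later work on their method, which we were unable to consult.

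In this work we let basis functions vote for curves. Theorem 1 holds for any exposure and any basis, and it gives the consistency result of Burman et al. (2025) when the curves are lines. The harder question is whether a plurality rule can hold in an infinite-dimensional class at all. With $m$ linear effects, some false candidate receives at least $m-1$ valid votes, and the majority rule of Mei et al. (2026) asks for more than $(d+m-1)/2$ valid instruments. This is impossible once $m>d$. Theorem 2 removes the obstacle. For almost every exposure, all smooth curves that are not close to the truth receive only a small fraction of the valid votes.

Our second contribution is to determine how accurately the curve can be recovered. Theorem 3 gives consistency with an explicit growing $d$, a convergence rate and, under a majority rule, a confidence set. Theorem 4 shows that the exponent of the rate is optimal. To our knowledge, these are the first such results for a nonparametric effect under spatial plurality voting.

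Section 2 describes the model, and Section 3 defines the estimator. Section 4 treats a growing number of basis functions, and Section 5 discusses limitations. The supplement contains the proofs.

## 2 Problem Setup and Assumptions

Let $\mathcal D\subseteq[0,1]^k$ be compact, and let $S_1,\dots,S_n$ be i.i.d. locations with density $f_S$. We observe $S_i$, $X_i=X(S_i)$ and
$$
Y_i=g(X(S_i))+U(S_i)+\epsilon_i. \tag{1}
$$
The exposure $X$ is a fixed continuous function, and the unmeasured confounder $U$ is a fixed bounded function. The errors are i.i.d. with mean zero and variance $\sigma^2<\infty$, and are independent of the locations. The model of Burman et al. (2025) is the case $g(x)=\beta x$.

Let $h_1,h_2,\dots$ be a real or complex orthonormal basis for $\langle F,G\rangle=\int_{\mathcal D}F\bar Gf_S$, with norm $\|\cdot\|_{f_S}$. Put $\alpha_u^{(j)}=\langle U,h_j\rangle$, and call $h_j$ *valid* if $\alpha_u^{(j)}=0$. The valid set is unknown.

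Causal contrasts do not depend on the intercept of $g$, so our target is the marginal effect $g'$. We measure the error of a candidate curve $f$ by $\Delta(f-g)$, where
$$
\Delta(\phi)=\|\phi'(X)\|_{f_S}.
$$
For lines this is the error in the slope. Write $I=[\min X,\max X]$. For $b,M>0$, define the Hölder ball
$$
\mathcal G_b(M)=\{f:\ |f(0)|\le M,\ \|f'\|_{C^b(\mathbb R)}\le M\}.
$$
Here the $C^b$ norm bounds the derivatives of order $0,\dots,\lceil b\rceil-1$ and the Hölder constant, with exponent $b-\lceil b\rceil+1$, of the last one.

Theorem 1 needs no further condition on the design. For the later results some exposures must be excluded. Take $X(s)=\cos2\pi s_1$ on the unit square, with the Fourier basis. The pairs $(g,U)=(\phi,0)$ and $(0,\phi(X))$ generate the same data, although in both the valid fraction tends to one. We show that such exposures form a null set. Let $e_l(s)=e^{2\pi i\,l\cdot s}$ for $l\in\mathbb Z^k$.

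**Assumption 1 (Regular design).**

(i) $\mathcal D$ is the closure of its interior, and $f_S$ is bounded above and away from zero on $\mathcal D$.

(ii) For every closed ball $B$ in the interior of $\mathcal D$, $\liminf_j\int_B|h_j|^2>0$ and $\int_B|\nabla h_j|^2=O(j^{2/k})$.

(iii) $X$ is a realization of a continuous Gaussian field with an arbitrary mean. For some $c>0$ and $0<\nu<k(b+1)$, its covariance minus $c\sum_l(1+|l|)^{-2\nu-k}e_l(s-s')$ is positive semidefinite on $\mathcal D$.

Part (ii) holds for tensor-product Fourier, cosine and Legendre bases on the cube, ordered by maximal degree. Part (iii) holds for any continuous function plus a Matérn field of smoothness at most $\nu$. Indeed, the reproducing kernel Hilbert space of that field contains the periodic Sobolev space of order $\nu+k/2$, and inclusion of such spaces implies domination of their kernels up to a constant (Aronszajn, 1950).

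The Gaussian law serves only to define "almost every $X$". Both $g$ and $U$ may depend on the realized exposure in any way. For sharp rates we use a special case of Assumption 1.

**Assumption 2 (Periodic design).** Sampling is uniform on $[0,1]^k$ with $k\ge2$, and $h_j=e_{l_j}$, where $l_1,l_2,\dots$ lists $\mathbb Z^k$ by nondecreasing sup norm. The exposure is a realization of a Gaussian field with a $C^\infty$ periodic mean and covariance $\sum_l\sigma_l^2e_l(s-s')$. Moreover $\sigma_l\asymp(1+|l|)^{-\nu-k/2}$ and $\max(2,k/2)<\nu\le b+1$.

Throughout, $a_d=d^{-\nu/k-1/2}$. Under Assumption 2, this is the typical size of the $d$th coefficient of $X$.

## 3 Plurality Rule Curve Estimator

Let $\mathcal G$ be a class of curves containing $g$. For $f\in\mathcal G$, define the residual coefficient and its estimate by
$$
r_j(f)=\alpha_u^{(j)}-\langle(f-g)(X),h_j\rangle,\qquad
\hat r_j(f)=\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}\overline{h_j(S_i)}.
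$$
We say that $h_j$ *votes for* $f$ if $r_j(f)=0$. Let $N_d(f)$ count the votes for $f$ among $h_1,\dots,h_d$. The voters for $g$ are exactly the valid basis functions. Mei et al. (2026) count votes in this way for finitely many linear effects.

**Assumption 3 (Plurality rule for curves).** For every $\delta>0$ there is $d_0(\delta)$ such that $N_d(g)>N_d(f)$ whenever $d\ge d_0(\delta)$, $f\in\mathcal G$ and $\Delta(f-g)\ge\delta$.

Suppose that $\mathcal G$ consists of the lines through the origin. A basis function orthogonal to $X$ votes for every line or for none. Any other votes only for the slope $\beta+\alpha_u^{(j)}/\langle X,h_j\rangle$. Hence the plurality rule of Burman et al. (2025) implies Assumption 3, with $d_0$ independent of $\delta$.

**Definition 1.** For a tolerance $\tau>0$, let
$$
\hat N_d(f)=\#\{j\le d:|\hat r_j(f)|\le2\tau\},\qquad \hat g\in\arg\max_{f\in\mathcal G}\hat N_d(f). \tag{2}
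$$

This is a maximum-consensus estimator in the sense of Fischler and Bolles (1981). Our results hold for every choice of maximizer.

**Theorem 1.** *Let $\tau\to0$ and $\sqrt n\,\tau\to\infty$. Let $\mathcal G$ be a compact subset of $C^1(I)$, or a finite-dimensional subspace. In the second case, restrict the search in (2) to $\|f\|_{C^1(I)}\le(\sqrt n\,\tau)^{1/2}$. Under Assumption 3, for every $\delta>0$ and every fixed $d\ge d_0(\delta)$,*
$$
\mathbb P\{\Delta(\hat g-g)\ge\delta\}\to0 .
$$

For lines, this gives a consistent slope for every $d\ge d_0$. It does not require knowing which basis functions support $X$.

## 4 Voting with a Growing Number of Basis Functions

From now on $\mathcal G=\mathcal G_b(M)$.

### 4.1 Votes Shared by Two Curves

If $h_j$ votes for both $f$ and $g$, then $\langle(f-g)(X),h_j\rangle=0$. The next theorem shows that few of these coefficients can even be small.

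**Theorem 2.** *Fix $M>0$ and $t\in(0,1)$, and consider the inequality*
$$
\#\{j\le d:\ |\langle\phi(X),h_j\rangle|\le c\,a_d\,\Delta(\phi)\}\le td. \tag{3}
$$
*The following hold for almost every $X$.*

*(a) Under Assumption 1, for each $\delta>0$ there are $c>0$ and $d_1$ such that (3) holds for all $d\ge d_1$ and all $\phi\in\mathcal G_b(M)$ with $\Delta(\phi)\ge\delta$.*

*(b) Under Assumption 2, there are $c,C>0$ and $d_1$ such that (3) holds for all $d\ge d_1$ and all $\phi\in\mathcal G_b(M)$ with $\Delta(\phi)\ge Cd^{-b/k}$.*

By monotonicity, one null set serves for all $M$ and $t$. The proof linearizes $\phi(X)$ in a small Gaussian component of $X$, in the spirit of Bony (1981). It then combines anti-concentration with a net, as is usual for random measurement matrices (Candès and Tao, 2005). The main work in part (b) is to show that the net is small compared with the randomness available.

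**Corollary 1.** *Under Assumption 1, the following holds for almost every $X$. Suppose that, for some $\eta>0$ and all large $d$, no curve receives more than $N_d(g)-\eta d$ votes from the invalid functions among $h_1,\dots,h_d$. Then Assumption 3 holds. In particular, it holds whenever the valid set has lower density above $1/2$.*

To see this, apply part (a) to $\phi=f-g\in\mathcal G_b(2M)$ with $t=\eta/2$. Part (a) also shows why the linear method does not carry over. If $g'(X)$ is not constant, then lines of bounded slope receive only $o(d)$ valid votes.

### 4.2 Consistency and Rate of Convergence

When $d$ grows with $n$, votes that agree to within the noise level must count as agreeing. We use an analogue of the finite-sample plurality rule of Guo (2023). Let $O_{d,\tau}=\{j\le d:|\alpha_u^{(j)}|\le\tau\}$.

**Assumption 4 (Plurality rule with margin $\eta>0$).** For every $f\in\mathcal G$,
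$$
\#\{j\le d:\ j\notin O_{d,\tau},\ |r_j(f)|\le3\tau\}\le|O_{d,\tau}|-\eta d .
$$

This restricts only the agreement among invalid basis functions. It follows from the majority rule
$$
|O_{d,\tau}|\ge(1+\eta)d/2, \tag{4}
$$
whatever the remaining coefficients of $U$ are. Neither condition requires any coefficient to vanish exactly.

**Theorem 3.** *Fix $\eta,M_U>0$. For almost every $X$, the following hold uniformly over all $g\in\mathcal G_b(M)$ and $\|U\|_\infty\le M_U$ that satisfy Assumption 4.*

*(a) Under Assumption 1, if $d\to\infty$, $\sqrt n\,\tau\to\infty$ and $\tau/a_d\to0$, then $\Delta(\hat g-g)\to0$ in probability.*

*(b) Under Assumption 2, there are $C$ and $d_1$ such that, for all $n$, $\tau>0$ and $d\ge d_1$, with probability at least $1-C/(n\tau^2)$,*
$$
\Delta(\hat g-g)\le C\big(d^{-b/k}+\tau\,d^{\nu/k+1/2}\big). \tag{5}
$$
*In particular, take $d=\lceil n^{k/(2b+2\nu+k)}\rceil$ and $\tau=An^{-1/2}$ with $A\ge1$. Then, for large $n$ and with probability at least $1-C/A^2$,*
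$$
\Delta(\hat g-g)\le C'A\,n^{-b/(2b+2\nu+k)}.
$$

*(c) If (4) holds, then on the event in (b) the set $\{f\in\mathcal G:\hat N_d(f)\ge d/2\}$ contains $g$, and each of its members satisfies (5).*

In part (a) one may take $d=\lceil\log n\rceil$ and $\tau=n^{-1/4}$, without knowing $\nu$. The set in part (c) is the analogue for curves of the searching interval of Guo (2023).

The next result shows that Assumption 4 allows any positive valid fraction.

**Proposition 1.** *Under Assumption 1, fix $X$ outside the null set of Theorem 2. Suppose that $\mathbb N=O\sqcup B_1\sqcup\dots\sqcup B_m\sqcup R$, where:*

*(i) $O$ has lower density $p>0$ and consists of valid indices.*

*(ii) Each $B_i$ has upper density below $p$, and all its members vote for one curve $f_i\in\mathcal G$, with $\Delta(f_i-f_{i'})>0$ for $i\ne i'$.*

*(iii) For $j\in R$, the real part of $\alpha_u^{(j)}$ is drawn from a density bounded by $C_0/a_j$. The draws are independent, except that conjugate basis functions share a draw.*

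*Then, almost surely, Assumption 4 eventually holds with a fixed $\eta>0$ along every sequence with $d\to\infty$ and $\tau/a_d\to0$.*

Condition (iii) covers confounders that are as rough as the exposure, or rougher, and correlated with it.

### 4.3 Comparison with the Best Possible Rate

For $p\in(1/2,1)$, let $\Theta_p$ consist of the pairs $(g,U)$ with the following properties: $g\in\mathcal G_b(M)$; $U$ is continuous with $\|U\|_\infty\le M_U$; and, for every $d$, at least $pd$ of the first $d$ basis functions are valid. These pairs satisfy (4) with $\eta=2p-1$, so Theorem 3 applies uniformly over $\Theta_p$.

**Theorem 4.** *Let Assumption 2 hold, and let the errors be Gaussian with $\sigma>0$. For almost every $X$, every $p\in(1/2,1)$ and every $\varepsilon>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde g}\ \sup_{(g,U)\in\Theta_p}\ \mathbb P\Big\{\Delta(\tilde g-g)\ge n^{-b/(2b+2\nu+k)-\varepsilon}\Big\}\ge\frac12 .
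$$
*The infimum is over all estimators, including those that know the whole function $X$.*

The minimax exponent is therefore exactly $b/(2b+2\nu+k)$. It tends to the parametric value $1/2$ as $b\to\infty$. It is smaller than the classical exponent $b/(2b+3)$ for the derivative of an unconfounded regression curve (Stone, 1982). The reason is that a short, rapid oscillation in $g$ puts nearly all its energy on a thin set of spatial frequencies, where a confounder can cancel it. What leaks to the other frequencies is governed by the roughness of $X$.

## 5 Conclusion and Discussion

Plurality voting can recover a nonparametric exposure–response curve. The confounder need not be smoother than the exposure, and the unconfounded basis functions need not be known or form a majority.

The extension has costs. For a slope, two valid basis functions can suffice. Section 4 needs a positive valid fraction, a margin, a typical exposure and a basis that is spread over the domain. We do not improve the root-$n$ theory for a slope. The sharp exponent is proved only under Assumption 2, and the two bounds match up to a factor $n^{\varepsilon}$. The rate-optimal tuning uses $b$, $M$ and $\nu$. Finally, (2) is a combinatorial optimization problem, and we give neither an efficient algorithm nor numerical experiments.

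---

# SUPPLEMENTARY MATERIAL

## S1 Notations

We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm on $[0,1]^k$, and extend functions on $\mathcal D$ by zero. Let $J_L=\{l\in\mathbb Z^k:|l|_\infty\le L\}$. Let $P_L$ be the Fourier projection onto $J_L$, and let $\mathcal T_L$ be the Euclidean space of real trigonometric polynomials with these frequencies, with norm $\|\cdot\|_2$. Under Assumption 2, $|l_j|_\infty\le j^{1/k}$.

Put $\Phi=\mathcal G_b(M)$ and $w_d=d^{-\nu/k}\log d$. For a continuous function $Z$ on $\mathcal D$, define the seminorm
$$
\|\phi\|_{Z,d}=\Big(\sum_{j\le d}|\langle\phi(Z),h_j\rangle|^2\Big)^{1/2}+w_d\|\phi'(Z)\|_\infty .
$$
Constants $c,C$ may depend on $X$ and on fixed parameters, but not on $\phi$, $d$ or $n$. We use four standard facts.

**(F1)** If $H$ is a real $A$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(H-\mathbb EH>x)\le e^{-x^2/(2A^2)}$ (Boucheron et al., 2013, Theorem 5.6).

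**(F2)** A bounded subset of $C^\gamma$ on a compact interval has a sup-norm $\delta$-net of log-cardinality $O(\delta^{-1/\gamma})$ (Kolmogorov and Tikhomirov, 1959).

**(F3)** Bernstein's inequality states that $\|\partial_iP\|_\infty\le2\pi L\|P\|_\infty$ for $P\in\mathcal T_L$. Hence $\|P\|_\infty$ is at most twice the maximum of $|P|$ over a grid of $O(L^k)$ points. If $P$ is centered Gaussian with pointwise variance at most $v$, it follows that $\mathbb P(\|P\|_\infty>2x\sqrt v)\le CL^ke^{-x^2/2}$.

**(F4)** If $z_1,\dots,z_n\in\mathbb R^N$ are i.i.d. with identity second-moment matrix and $|z_i|^2\le N$, then $\mathbb P\{\lambda_{\max}(\sum_iz_iz_i^\top)\ge2n\}\le N(e/4)^{n/N}$ (Tropp, 2012, Theorem 1.1).

## S2 Supporting Lemmas

**Lemma S1 (Sampling error).** *Let $D_j$ be the supremum of $|\hat r_j(f)-r_j(f)|$ over $\|f-g\|_{C^1(I)}\le R$. Then $\mathbb ED_j^2\le n^{-1}\{\|U\|_\infty+\sigma+R(1+|I|)\}^2$.*

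*Proof.* Let $\mathbb G$ denote the sample mean minus the expectation. For $\phi=g-f$ and $x\in I$, we have $\phi(x)=\phi(\min I)+\int_I\phi'(u)1\{x\ge u\}\,du$. Therefore
$$
D_j\le|\mathbb G[(U+\epsilon)\bar h_j]|+R|\mathbb G[\bar h_j]|+R\int_I|\mathbb G[1\{X\ge u\}\bar h_j]|\,du .
$$
Apply Minkowski's inequality and $\|h_j\|_{f_S}=1$. ∎

**Lemma S2 (Anti-concentration).** *Let $f_S$ be bounded, let $t\in(0,1)$, and let $W$ be $\lambda$ times a standard Gaussian vector in $\mathcal T_L$. For a bounded real function $G$, put*
$$
q(G)=\min_{td<j\le d}\|P_L(Gh_jf_S)\|_2 .
$$
*Suppose that $q=q(G)>0$ and $\|G\|_\infty\le\kappa q$. Then, for any $z\in\mathbb C^d$,*
$$
\mathbb P\big[\#\{j\le d:|z_j+\langle GW,h_j\rangle|\le t\lambda q\}>5td\big]\le\exp\Big(-\frac{t^4d}{2\kappa^2\|f_S\|_\infty}\Big).
$$

*Proof.* Let $Z_j=\langle GW,h_j\rangle$. For $td<j\le d$, we have $\mathbb E|Z_j|^2=\lambda^2\|P_L(Gh_jf_S)\|_2^2\ge\lambda^2q^2$. So the real or the imaginary part of $Z_j$ is Gaussian with variance at least $\lambda^2q^2/2$. This gives $\mathbb P(|z_j+Z_j|\le2t\lambda q)\le4t/\sqrt\pi<3t$. Set
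$$
H=\sum_{td<j\le d}\min\Big\{1,\Big(2-\frac{|z_j+Z_j|}{t\lambda q}\Big)_+\Big\}.
$$
Then $\mathbb EH\le3td$, and the count in the lemma is at most $H+td$. By the Cauchy–Schwarz and Bessel inequalities, $H$ is a Lipschitz function of $W/\lambda$ with constant $\kappa(d\|f_S\|_\infty)^{1/2}/t$. Apply (F1) with $x=td$. ∎

Under Assumption 2, let $X_\Lambda$ be the mean of $X$ plus the part of its random Fourier series with frequencies in $J_\Lambda$. Then $X-X_\Lambda$ is stationary and independent of $X_\Lambda$.

**Lemma S3 (Exposure paths).** *Under Assumption 2, the following hold almost surely.*

*(i) $X\in C^{\nu'}$ for all $\nu'<\nu$, and $\|\partial^\gamma(X-X_\Lambda)\|_\infty=O(\Lambda^{|\gamma|-\nu}\log\Lambda)$ for $|\gamma|\le2$.*

*(ii) $\|\partial^\gamma X_\Lambda\|_\infty\le C_\gamma\Lambda^{|\gamma|-2}$ for $|\gamma|\ge2$.*

*(iii) $X$ is a Morse function, that is, its Hessian is invertible at every critical point.*

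*Proof.* The block $X_{2\Lambda}-X_\Lambda$ has pointwise variance $O(\Lambda^{-2\nu})$. By (F3) and Borel–Cantelli, its sup norm is eventually at most $\Lambda^{-\nu}\log\Lambda$. Bernstein's inequality and summation over dyadic blocks give (i). In particular $X_\Lambda$ is bounded in $C^2$, and Bernstein's inequality gives (ii).

For (iii), fix a small closed ball of the torus and a smooth periodic map $y$ that equals the coordinate map near that ball. By Sard's theorem, the critical values of the $C^1$ map $\nabla X$ between $k$-dimensional spaces form a null set. So, for each path and almost every $z\in\mathbb R^k$, the function $X+z\cdot y$ has no degenerate critical point in the ball. By Fubini's theorem, this holds almost surely for some fixed $z$. The smooth function $z\cdot y$ lies in the Cameron–Martin space of $X$, so $X$ and $X+z\cdot y$ have equivalent laws. Finitely many such balls cover the torus. ∎

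**Lemma S4 (Interpolation).** *Let $k\ge2$ and $b>1$, and let $X$ be a periodic $C^2$ Morse function. There are $c,C,\ell_0>0$ such that the following hold for every $\phi\in\Phi$, with $\Delta=\Delta(\phi)$.*

*(i) For $0<\ell\le\ell_0$,*
$$
\ell\,\|\nabla\{\phi'(X)\}\|_2+\ell^2\Big\|\sup_{|u|\le\ell^2}|\phi''(X+u)|\Big\|_2\le C(\Delta+\ell^b).
$$

*(ii) $|\phi'|\le C\Delta^{4b/(4b+k)}$ at all points within distance $c\Delta^{1/b}$ of $I$.*

*Proof.* For a polynomial $P$ of degree less than $b$, let $|P|$ be the norm of its coefficient vector.

*Step 1 (part (i)).* Put $\varrho=\ell|\nabla X(s)|+\ell^2$ and $x_{s,\ell}(v)=\{X(s+\ell v)-X(s)\}/\varrho$ for $|v|\le1$. These functions are uniformly bounded.

Any sequence with $\ell\to0$ has a subsequence along which $s\to s_*$, $\ell\nabla X(s)/\varrho\to y$ and $\ell^2/\varrho\to1-|y|$. Along it, $x_{s,\ell}$ converges uniformly to $y\cdot v+\frac12(1-|y|)v^\top\nabla^2X(s_*)v$. This limit is not constant, because $y=0$ forces $s_*$ to be a critical point. No nonzero polynomial vanishes on the range of such a limit. By compactness, there are therefore $\ell_0,c>0$ such that
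$$
\int_{|v|\le1}P(x_{s,\ell}(v))^2\,dv\ge c|P|^2\qquad\text{for all }s,\ P\text{ and }\ell\le\ell_0 .
$$
Take $P$ to be the Taylor polynomial of $u\mapsto\phi'(X(s)+\varrho u)$ at zero. On bounded sets, the remainder and its first derivative are $O(\varrho^b)=O(\ell^b)$. Hence
$$
\varrho\sup_{|u|\le\varrho}|\phi''(X(s)+u)|\le C|P|+C\ell^b\le C\Big(\int_{|v|\le1}\phi'(X(s+\ell v))^2dv\Big)^{1/2}+C\ell^b .
$$
Take $L^2$ norms in $s$, and use $\varrho\ge\ell|\nabla X(s)|$ and $\varrho\ge\ell^2$.

*Step 2 (volume of a level band).* We claim that every interval $Q\subseteq I$ satisfies
$$
\operatorname{vol}\{s\in[0,1]^k:X(s)\in Q\}\ge c|Q|^{k/2}. \tag{6}
$$
Let $D\ge|Q|/2$ be the distance from the midpoint of $Q$ to $\partial I$, and let $Q'$ be the middle half of $Q$. Points of $Q'$ have distance between $D/2$ and $3D/2$ from $\partial I$.

A nonnegative function $F$ on $\mathbb R^k$ with Hessian bounded by $H$ satisfies $|\nabla F|^2\le2HF$, as one sees by evaluating it at $s-\nabla F(s)/H$. Applying this to $X-\min X$ and $\max X-X$ gives $|\nabla X|\le C\sqrt D$ wherever $X\in Q'$.

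Let $s_-,s_+\in[0,1]^k$ minimize and maximize $X$. If $v\perp s_+-s_-$ and $|v|\le c\sqrt D$, then $X(s_\pm+v)$ is within $D/2$ of $X(s_\pm)$. So $X$ crosses $Q'$ along the segment from $s_-+v$ to $s_++v$, and the crossing has length at least $c|Q|/\sqrt D$. These segments meet a bounded number of periodic cells. Integrating over $v$ gives volume at least $c|Q|D^{k/2-1}$, which proves (6) because $k\ge2$.

*Step 3 (part (ii)).* Let $A=\max_I|\phi'|$, so that $\Delta\le A\le M$. We may assume $A>0$. Put $\ell=cA^{1/b}$, with $c$ so small that $\ell\le|I|/2$.

For $x\in I$, the Taylor polynomial $P$ of $u\mapsto\phi'(x+\ell u)$ is bounded by $CA$ on $[0,1]$ or on $[-1,0]$. Thus $|P|\le CA$, and on $[x-\ell,x+\ell]$ we have $|\phi'|\le CA$ and $|\phi''|\le CA/\ell$. In particular, $|\phi'|\ge A/2$ on a subinterval of $I$ of length $cA^{1/b}$. By (6), $\Delta^2\ge cA^{2+k/(2b)}$, and (ii) follows. ∎

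**Lemma S5 (Integration by parts).** *Let $\Lambda\ge1$. Let $v$ be a smooth real vector field with $|\partial^\gamma v|\le C_\gamma\Lambda^{|\gamma|-1}$ for $|\gamma|\ge1$. Let $A$ be a smooth function with $|\partial^\gamma A|\le C_\gamma\Lambda^{|\gamma|}$ for all $\gamma$. Define $\mathcal LA=-\operatorname{div}(Av/|v|^2)$. Then $|\mathcal L^mA|\le C_m(\Lambda/|v|)^m$ at every point where $|v|\ge1/\Lambda$.*

*Proof.* At such a point, $|\partial^\gamma v|\le C_\gamma|v|\Lambda^{|\gamma|}$. The chain rule gives $|\partial^\gamma(v/|v|^2)|\le C_\gamma'\Lambda^{|\gamma|}/|v|$. Each term of $\mathcal L^mA$ is a product of $A$ and $m$ components of $v/|v|^2$, with $m$ derivatives distributed among the factors. ∎

**Lemma S6 (A small net).** *Let Assumption 2 hold, let $X$ be as in Lemma S3, and fix $\theta>0$. Put $L=\lceil2d^{1/k}\rceil$ and $\delta_d=d^{-(b+\nu)/k}/\log d$. For all large $d$ and all continuous $Z$ with $\|Z-X\|_\infty\le w_d$, the class $\Phi$ has a $\delta_d$-net for $\|\cdot\|_{Z,d}$ with at most $\exp(L^{1+2\theta})$ elements.*

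*Proof.* *Step 1 (a graded partition).* Let $I_1$ be the 1-neighborhood of $I$, and let $\mathcal C$ be the finite set of critical values of $X$. Taylor expansion at the nondegenerate critical points gives
$$
\operatorname{dist}(X(s),\mathcal C)\le C|\nabla X(s)|^2 . \tag{7}
$$
Divide the points of $I_1$ within $1/L$ of $\mathcal C$ into $O(L)$ *near* intervals of length at most $L^{-2}$. For each $i\ge0$, divide the points at distance between $2^i/L$ and $2^{i+1}/L$ into *far* intervals of length at most $L^{-1-\theta}(2^i/L)^{1/2}$. This takes $O(1+L^{1+\theta}(2^i/L)^{1/2})$ intervals for each $i$. In total there are $O(L^{1+\theta})$ intervals, each of length $O(L^{-1-\theta})$.

Fix an integer $m>\lceil b\rceil$ with $\theta m>b+\nu+k/2$. Let $\mathcal M\phi$ list the moments of $\phi$ of orders $0,\dots,m-1$ on every interval. The linear map $\mathcal M$ has rank $N=O(L^{1+\theta})$.

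*Step 2 (curves with vanishing moments).* We show that $\|\phi\|_{Z,d}=o(\delta_d)$ uniformly over $\phi\in\Phi$ with $\mathcal M\phi=0$.

On an interval $Q$, let $P$ be a Taylor polynomial of $\phi$ of degree $\lceil b\rceil$, and let $\Pi$ be the $L^2(Q)$ projection onto polynomials of degree less than $m$. Then $\phi=(\phi-P)-\Pi(\phi-P)$. By scaling, $|\phi|\le C|Q|^{b+1}$ and $|\phi'|\le C|Q|^b$ on $Q$. Since $\|Z-X_L\|_\infty=O(w_d)$,
$$
w_d\|\phi'(Z)\|_\infty+\|\phi(Z)-\phi(X_L)\|_\infty\le Cw_dL^{-b(1+\theta)}=o(\delta_d).
$$
On near intervals, $|\phi|\le CL^{-2b-2}=o(\delta_d)$, because $\nu\le b+1$. By Bessel's inequality, it remains to bound the coefficients of $\phi_{\rm far}(X_L)$, where $\phi_{\rm far}$ equals $\phi$ on the far intervals and is zero elsewhere.

Let $\Psi$ be the $m$-fold integral of $\phi_{\rm far}$ from $-\infty$. The moment conditions imply that $\Psi$ vanishes outside the far intervals and that $|\Psi|\le C|Q|^m$ on each far interval $Q$.

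Suppose that $X_L(s)$ lies in a far interval, at distance $D\ge1/L$ from $\mathcal C$. That interval has length at most $L^{-1-\theta}\sqrt D$. By (7), Lemma S3(i) and $\nu>2$, we also have $|\nabla X_L(s)|\ge c\sqrt D\ge1/L$ for large $d$. Integrate by parts $m$ times and apply Lemma S5 with $v=\nabla X_L$, $A=\bar h_j$ and $\Lambda=L$. For $j\le d$,
$$
|\langle\phi_{\rm far}(X_L),h_j\rangle|=\Big|\int\Psi(X_L)\,\mathcal L^m\bar h_j\Big|\le C\sup_D\,(L^{-1-\theta}\sqrt D)^m(L/\sqrt D)^m=CL^{-\theta m}.
$$
The vector of these coefficients has norm $O(\sqrt d\,L^{-\theta m})=o(\delta_d)$.

*Step 3 (counting).* The set $\mathcal M\Phi$ is compact, convex and symmetric, of dimension at most $N$. Put $\zeta=L^{-b-\nu-1}$. By the usual volume argument, it is covered by at most $(3/\zeta)^N$ sets $\mathcal M\phi_i+\zeta\mathcal M\Phi$ with $\phi_i\in\Phi$.

For each $\phi\in\Phi$ there are thus $i$ and $\psi\in\Phi$ with $\phi-\phi_i-\zeta\psi\in3\Phi\cap\ker\mathcal M$. The seminorm is bounded on $\Phi$, so Step 2 gives $\|\phi-\phi_i\|_{Z,d}\le o(\delta_d)+C\zeta\le\delta_d$. Finally, $N\log(3/\zeta)\le L^{1+2\theta}$ for large $d$. ∎

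**Lemma S7 (A nearly hidden oscillation).** *Under Assumption 2, the following holds for almost every $X$ and all $t,\theta\in(0,1)$. There are $c>0$ and, for all large integers $\omega$, a curve $\phi_\omega\in\Phi$ and a symmetric set $E_\omega\subset\mathbb Z^k\setminus J_{c\omega}$ such that:*

*(i) $\Delta(\phi_\omega)\ge c\omega^{-b}$ and $\|\phi_\omega\|_\infty\to0$;*

*(ii) $|E_\omega\cap J_L|\le t|J_L|$ for every integer $L\ge0$;*

*(iii) $|\langle\phi_\omega(X),e_l\rangle|\le\omega^{-b-\nu-k/2+\theta}$ whenever $l\notin E_\omega$ and $|l|_\infty\le\omega^{2b+2\nu+k}$.*

*Proof.* *Step 1 (construction).* Distances here are in sup norm. Choose a rational noncritical value $x_0$ in the interior of $I$, and put $\Gamma=\{\pm\nabla X(s):X(s)=x_0\}$. This set is compact and has distance $\gamma_0>0$ from the origin. It is Lebesgue null, being a union of two Lipschitz images of a compact hypersurface.

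Choose $\delta<\gamma_0/4$ such that the $3\delta$-neighborhood of $\Gamma$ has volume at most $t\gamma_0^k$. Set $E_\omega=\{l:\operatorname{dist}(l/\omega,\Gamma)\le2\delta\}$. For large $\omega$, this set has at most $t(\gamma_0\omega)^k$ elements, and each has $|l|_\infty\ge\gamma_0\omega/2$. This proves (ii).

Choose an integer $N$ such that $\nabla X(s)$ is within $\delta/2$ of $\Gamma$ whenever $|X(s)-x_0|\le3/N$. Fix a smooth $\chi_0$ supported in $[-1,1]$ with $\chi_0(0)=1$, and set
$$
\chi(x)=\chi_0(N(x-x_0)),\qquad\phi_\omega(x)=c_1\omega^{-b-1}\chi(x)\cos(2\pi\omega x).
$$
For a small rational $c_1>0$, all these curves lie in $\Phi$. Since $\nabla X\ne0$ almost everywhere, $X(S)$ has a density. The Riemann–Lebesgue lemma gives $\omega^{2b}\Delta(\phi_\omega)^2\to2\pi^2c_1^2\int\chi(X)^2>0$, which proves (i).

*Step 2 (fluctuations).* Put $\Lambda=\lceil\omega^{1-\theta'}\rceil$ for a rational $\theta'$ with $0<\theta'(\nu+k/2)<\theta$. There are countably many choices of $(x_0,N,c_1,\theta')$, so in this step we may treat them as deterministic.

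Let $F_l=\langle\phi_\omega(X),e_l\rangle$. Given $X_\Lambda$, it is a Lipschitz function of the remaining standardized Gaussian coefficients, with constant
$$
\|\phi_\omega'\|_\infty\max_{l'\notin J_\Lambda}\sigma_{l'}\le C\omega^{-b}\Lambda^{-\nu-k/2}.
$$
Apply (F1) to finite truncations of the series and pass to the limit. A union bound and Borel–Cantelli show that, almost surely for all large $\omega$ and all $|l|_\infty\le\omega^{2b+2\nu+k}$,
$$
|F_l-\mathbb E(F_l\mid X_\Lambda)|\le C\omega^{-b}\Lambda^{-\nu-k/2}\log\omega=o(\omega^{-b-\nu-k/2+\theta}).
$$

*Step 3 (conditional mean).* By stationarity of $X-X_\Lambda$,
$$
\mathbb E(F_l\mid X_\Lambda)=\mathbb E_z\int\phi_\omega(X_\Lambda+z)\,\bar e_l ,
$$
where $z$ is a centered Gaussian scalar with variance $O(\Lambda^{-2\nu})$. The event $|z|>1/N$ contributes less than any power of $1/\omega$.

For $|z|\le1/N$, the integral is a bounded linear combination of the two integrals $\int Ae^{2\pi i(\pm\omega X_\Lambda-l\cdot s)}$, where $A=\chi(X_\Lambda+z)$. For large $\omega$, the vectors $\pm\nabla X_\Lambda$ are within $\delta$ of $\Gamma$ on the support of $A$. If $l\notin E_\omega$, then $v=\pm\nabla X_\Lambda-l/\omega$ satisfies $|v|\ge\delta$ there.

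Each integration by parts replaces $A$ by $\mathcal LA/(2\pi i\omega)$. By Lemmas S3 and S5, the integrals are $O((\Lambda/\omega)^m)$ for every $m$, uniformly in $z$ and $l\notin E_\omega$. This is also smaller than any power of $1/\omega$, and (iii) follows. ∎

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 1

We may assume that some $f\in\mathcal G$ has $\Delta(f-g)\ge\delta$, so that $N_d(g)\ge1$. We claim that every $A\subseteq\{1,\dots,d\}$ with $|A|\ge N_d(g)$ satisfies
$$
\inf\Big\{\max_{j\in A}|r_j(f)|:\ f\in\mathcal G,\ \Delta(f-g)\ge\delta\Big\}>0. \tag{8}
$$
For compact $\mathcal G$, this follows from Assumption 3 and continuity.

For a finite-dimensional space, consider the affine map $f\mapsto(r_j(f))_{j\in A}$. Its image is closed, so (8) holds if it has no zero. Otherwise its zeros form an affine space on which $\Delta(\cdot-g)<\delta$, by Assumption 3. A bounded convex function on an affine space is constant, so $\Delta(\cdot-g)=\delta'<\delta$ there. Every $f$ is within $C\max_{j\in A}|r_j(f)|$ of this space. Hence $\Delta(f-g)\le\delta'+C\max_{j\in A}|r_j(f)|$, which gives (8).

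By Lemma S1, with probability tending to one, $|\hat r_j(f)-r_j(f)|\le\tau$ for all $j\le d$ and all $f$ in the search set. That set eventually contains $g$. On this event, $\hat N_d(\hat g)\ge\hat N_d(g)\ge N_d(g)$, and every index counted by $\hat N_d(\hat g)$ has $|r_j(\hat g)|\le3\tau$. There are finitely many sets $A$ and $\tau\to0$, so (8) forces $\Delta(\hat g-g)<\delta$ for large $n$. ∎

### S3.2 Proof of Theorem 2

Since $t$ is arbitrary, it suffices to prove (3) with $6td$ on the right.

*Step 1 (splitting the exposure).* For integers $K\ge1$ and $d\ge3$, put $L=\lceil Kd^{1/k}\rceil$ and $\lambda=c_0L^{-\nu-k/2}$. For fixed $K$, we have $\lambda\asymp a_d$. Let $W$ be as in Lemma S2. Its covariance is $\lambda^2\sum_{l\in J_L}e_l(s-s')$. By Assumption 1(iii), the covariance of $X$ dominates this one when the deterministic constant $c_0$ is small.

We can therefore couple $W$ with $X$ so that $Z=X-W$ is independent of $W$. Take these couplings, for all $(K,d)$, to be conditionally independent given $X$. By (F3) and Borel–Cantelli, almost surely $\|W\|_\infty\le w_d$ for each $K$ and all large $d$.

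We use the following parameters.

| Part | $\rho_d$ | $\kappa_d^2$ | $H_d$ | Constraints |
|---|---|---|---|---|
| (a) | $1$ | $\log^2d$ | $d^\theta$ | $\nu/\{k(b+1)\}<\theta<1$ |
| (b) | $d^{-b/k}$ | $L^{k/2-3\theta}$ | $L^{1+2\theta}$ | $K=2$, $0<3\theta<k^2/(8b+2k)$ |

Set $\delta_d=\rho_dd^{-\nu/k}/\log d$. In both parts $H_d=o(d/\kappa_d^2)$. In part (b) this uses $k\ge2$.

*Step 2 (union bound).* Fix a countable subset of $\Phi$ that is dense for locally uniform $C^1$ convergence, and enumerate its finite subsets. Let $\mathcal N$ be the first one that has at most $e^{H_d}$ elements and is a $2\delta_d$-net of $\Phi$ for $\|\cdot\|_{Z,d}$. Put $\mathcal N=\emptyset$ if there is none. Then $\mathcal N$ is a measurable function of $Z$.

Condition on $Z$, and apply Lemma S2, a union bound and Borel–Cantelli. Almost surely, for each $K$ and all large $d$,
$$
\#\{j\le d:\ |\langle\psi(Z)+\psi'(Z)W,h_j\rangle|\le t\lambda\,q(\psi'(Z))\}\le5td \tag{9}
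$$
for every $\psi\in\mathcal N$ with $0<\|\psi'(Z)\|_\infty\le\kappa_d\,q(\psi'(Z))$.

Fix an outcome at which these statements hold, together with Lemma S3 in part (b). The rest of the proof is deterministic.

*Step 3 (from the net to all curves).* Write $\Delta=\Delta(\phi)$. The curves in the theorem satisfy $\Delta\ge c\rho_d$. Steps 4 and 5 show that, for some $K$ and $c_1>0$, the following hold for large $d$, uniformly over these curves:

- **(P1)** $\big\|\sup_{|u|\le w_d}|\phi'(X+u)-\phi'(X)|\big\|_{f_S}=o(\Delta/\log d)$.
- **(P2)** $q(\phi'(Z))\ge c_1\Delta$.
- **(P3)** $\|\phi'(Z)\|_\infty=o(\kappa_d\Delta)$.
- **(P4)** $\Phi$ has a $\delta_d$-net for $\|\cdot\|_{Z,d}$ with at most $e^{H_d}$ elements.

By (P4), $\mathcal N$ is nonempty. Choose $\psi\in\mathcal N$ with $\|\phi-\psi\|_{Z,d}\le2\delta_d$. Then $\|(\phi'-\psi')(Z)\|_\infty\le2\delta_d/w_d=o(\Delta)$. The functional $q$ is $\|f_S\|_\infty^{1/2}$-Lipschitz in sup norm, so (P2) gives $q(\psi'(Z))\ge c_1\Delta/2$. By (P3), inequality (9) applies to $\psi$. Now write
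$$
\phi(X)-\psi(Z)-\psi'(Z)W=\{\phi(Z+W)-\phi(Z)-\phi'(Z)W\}+(\phi-\psi)(Z)+(\phi'-\psi')(Z)W .
$$
The term in braces is at most $2w_d\sup_{|u|\le w_d}|\phi'(X+u)-\phi'(X)|$ in absolute value. By (P1), its norm is $o(\Delta d^{-\nu/k})$. The first $d$ coefficients of the other two terms together have Euclidean norm at most $2\delta_d=o(\Delta d^{-\nu/k})$.

Since $d^{-\nu/k}\asymp\lambda\sqrt d$, all but $o(d)$ of the first $d$ coefficients of the left side have modulus at most $t\lambda c_1\Delta/4$. Combining this with (9),
$$
\#\{j\le d:|\langle\phi(X),h_j\rangle|\le t\lambda c_1\Delta/4\}\le5td+o(d)\le6td .
$$
This is the required bound. It involves only $X$, so by Fubini's theorem it holds for almost every $X$.

*Step 4 (verification for part (a)).* Here $\delta\le\Delta\le M$. Property (P1) follows from the Hölder continuity of $\phi'$, and (P3) from $|\phi'|\le M$.

For (P4), apply (F2) to $\phi$ and to $\phi'$ on the 1-neighborhood of $I$, and intersect the two covers. The resulting net has log-cardinality $O\{\delta_d^{-1/(b+1)}+(\log d)^{2/b}\}=o(H_d)$.

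For (P2), note that the functions $\phi'(X)$ are equicontinuous and that each reaches modulus $\delta$ somewhere. The domain is compact and is the closure of its interior. So there is a finite family of closed interior balls such that each $\phi'(X)$ has constant sign and modulus at least $3\delta/4$ on one of them. For each ball, fix a smooth cutoff $0\le\chi\le1$ supported in it and equal to one on the concentric ball of half the radius.

For large $d$, the function $G=\phi'(Z)$ has constant sign and modulus at least $\delta/2$ on the ball chosen for $\phi$. For $td<j\le d$, Assumption 1(ii) gives
$$
\|\chi h_j-P_L(\chi h_j)\|_2\le\frac{\|\nabla(\chi h_j)\|_2}{2\pi L}\le\frac CK .
$$
Both $\|\chi h_j\|_2$ and $\|Gh_jf_S\|_2$ are bounded. Hence, for large $d$,
$$
C\|P_L(Gh_jf_S)\|_2\ge\Big|\int Gh_jf_S\,\overline{P_L(\chi h_j)}\Big|\ge\frac\delta2\int\chi|h_j|^2f_S-\frac CK\ge c\delta-\frac CK .
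$$
The constants do not depend on $K$, so a large $K$ gives (P2).

*Step 5 (verification for part (b)).* Property (P4) is Lemma S6. Since $b\ge\nu-1>1$, Lemma S4 applies. Take $\ell=A/L$ for a large constant $A\ge1$, and suppose that $\Delta\ge A^bd^{-b/k}$. Then $\Delta\ge\ell^b$.

Because $\nu>2$, eventually $w_d\le\ell^2$. Lemma S4(i) bounds the left side of (P1) by $Cw_dL^2\Delta=o(\Delta/\log d)$. It also gives
$$
\|\phi'(X)-P_{L/2}\phi'(X)\|_2\le\frac{\|\nabla\{\phi'(X)\}\|_2}{\pi L}\le\frac{C\Delta}A\le\frac\Delta4
$$
when $A$ is large. For $j\le d$, multiplication by $h_j$ shifts frequencies by at most $L/2$ in sup norm. Together with (P1), this yields $q(\phi'(Z))\ge\|P_{L/2}\phi'(Z)\|_2\ge\Delta/2$, which is (P2).

Finally, $\Delta^{1/b}\ge1/L$ and $w_d=o(1/L)$. So Lemma S4(ii) applies on the range of $Z$, and
$$
\|\phi'(Z)\|_\infty^2/\Delta^2\le C\Delta^{-2k/(4b+k)}\le CL^{2bk/(4b+k)}=CL^{k/2-k^2/(8b+2k)}=o(\kappa_d^2).
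$$
This is (P3). ∎

### S3.3 Proof of Theorem 3

Apply Lemma S1 with $R$ equal to the $C^1(I)$ diameter of $\mathcal G$, and let $B=\{j\le d:D_j>\tau\}$. Then $\mathbb E|B|\le Cd/(n\tau^2)$. By Markov's inequality, $|B|\le\eta d/4$ with probability at least $1-4C/(\eta n\tau^2)$. We work on this event and write $O=O_{d,\tau}$.

Every index in $O\setminus B$ is counted by $\hat N_d(g)$, so $\hat N_d(\hat g)\ge|O|-|B|$. Hence at least $|O|-2|B|$ indices satisfy $|r_j(\hat g)|\le3\tau$. By Assumption 4, at most $|O|-\eta d$ of them lie outside $O$. At least $\eta d/2$ therefore lie in $O$, where $|\alpha_u^{(j)}|\le\tau$. In particular, $f=\hat g$ satisfies
$$
\#\{j\le d:|\langle(f-g)(X),h_j\rangle|\le4\tau\}\ge\eta d/4. \tag{10}
$$

Apply Theorem 2 to $f-g\in\mathcal G_b(2M)$ with $t=\eta/5$. In part (a), for each $\delta>0$ we eventually have $4\tau\le ca_d\delta$, so (10) rules out $\Delta(f-g)\ge\delta$. In part (b), (10) implies that either $\Delta(f-g)<Cd^{-b/k}$ or $ca_d\Delta(f-g)<4\tau$. This proves (5), and the stated rate follows by substitution.

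Under (4), $\hat N_d(g)\ge(1+\eta)d/2-\eta d/4\ge d/2$. Conversely, suppose that $\hat N_d(f)\ge d/2$. Then at least $d/2-(1-\eta)d/2-\eta d/4=\eta d/4$ of the counted indices lie in $O\setminus B$. So $f$ satisfies (10), which proves (c). ∎

### S3.4 Proof of Proposition 1

Choose $\delta>0$ below half of every distance $\Delta(f_i-f_{i'})$ with $i\ne i'$. Each $f\in\mathcal G$ is within $\delta$ of at most one $f_i$. On $B_i$ we have $r_j(f)=\langle(f_i-f)(X),h_j\rangle$. By Theorem 2(a), the sets $B_i$ together contain at most $\max_i|B_i\cap[1,d]|+o(d)$ indices $j\le d$ with $|r_j(f)|\le3\tau$, uniformly in $f$.

For $R$, fix a rational $t>0$. By (F2), $\mathcal G$ has a sup-norm net on $I$ of radius $\sqrt d\,a_d/\log d$ and log-cardinality $o(d)$. For a net point $\tilde f$ and $j\in R\cap[1,d]$, we have $\mathbb P\{|r_j(\tilde f)|\le2ta_d\}\le4C_0t$, and the same bound holds for the event defined by the real part alone. Apply Hoeffding's inequality to the latter events, followed by a union bound and Borel–Cantelli. Almost surely, for large $d$, every net point has at most $(4C_0+1)td$ such indices.

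If $\tilde f$ is the net point nearest to $f$, Bessel's inequality gives $|r_j(f)-r_j(\tilde f)|\le ta_d$ for all but $d/(t\log d)^2$ indices. Eventually $3\tau\le ta_d$. Since $t$ is arbitrary, $R$ contributes $o(d)$ indices, uniformly in $f$.

Finally, $O\cap[1,d]\subseteq O_{d,\tau}$. Assumption 4 thus eventually holds for any positive $\eta$ below the gap between $p$ and the largest upper density of the sets $B_i$. ∎

### S3.5 Proof of Theorem 4

We use two priors with matching moments, a method due to Lepski et al. (1999). Kotekal and Gao (2024) use related indistinguishable mixtures for mean-shift contamination.

*Step 1 (the alternative curve).* Choose $t>0$ with $3^{k+1}t\le1-p$. Choose $\theta\in(0,1)$ such that
$$
\frac b{2b+2\nu+k-4\theta}<\frac b{2b+2\nu+k}+\varepsilon ,
$$
and put $\omega=\lceil n^{1/(2b+2\nu+k-4\theta)}\rceil$. Take $\phi=\phi_\omega$ and $E=E_\omega$ from Lemma S7. Let $F=\phi(X)$ and $F_l=\langle F,e_l\rangle$.

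Choose $k/2<\nu_1<\nu_2<\nu$ with $\nu_2$ not an integer. Since $1<\nu_2<b+1$ and $X\in C^{\nu_2}$, the chain rule bounds $F$ in $C^{\nu_2}$ uniformly in $\omega$. Hence $F$ is also bounded in the Sobolev space $H^{\nu_1}$. Put $L_n=\lfloor n^\vartheta\rfloor$ with $1/(2\nu_1)<\vartheta<1/k$. Then
$$
n\|F-P_{L_n}F\|_2^2\to0,\qquad\sum_l|F_l|\to0,\qquad\max_{l\in J_{L_n}\setminus E}\sqrt n\,|F_l|\le\omega^{-\theta}. \tag{11}
$$
The first statement follows from the Sobolev bound. The second follows from $\sum_l|F_l|\le|J_L|^{1/2}\|F\|_2+CL^{k/2-\nu_1}$ for every $L$, and from $\|F\|_2\to0$. The third follows from Lemma S7(iii).

*Step 2 (matching moments).* Fix $m$ with $n\omega^{-\theta(m+1)}\to0$. Lagrange interpolation at $0,A,\dots,mA$ gives weights $c_i$ such that $P(1)=\sum_{i=0}^mc_iP(iA)$ for all polynomials $P$ of degree at most $m$. As $A\to\infty$, $c_0\to1$ and the other weights tend to zero.

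The positive measures $\sum_ic_i^+\delta_{iA}$ and $\delta_1+\sum_ic_i^-\delta_{iA}$ have the same mass and the same first $m$ moments. Normalize them, with $A$ large and fixed. This gives bounded random variables $T,T'$ with the same first $m$ moments and with $\mathbb P(T\ne0)\le t$ and $\mathbb P(T'\ne1)\le t$.

*Step 3 (two priors).* Let $R=\{l\in J_{L_n}\setminus E:|l|_\infty>\log n\}$. For each pair $\{l,-l\}\subset R$, draw independent copies $T_l=T_{-l}$ of $T$ and $T_l'=T_{-l}'$ of $T'$. Define
$$
\begin{aligned}
\text{Prior 0:}&\quad g=0,&U&=\sum_{l\in R}T_lF_le_l;\\
\text{Prior 1:}&\quad g=\phi,&U&=\sum_{l\in R}(T_l'-1)F_le_l-\sum_{l\in E\cap J_{L_n}}F_le_l .
\end{aligned}
$$
Each $U$ is a real trigonometric polynomial, and (11) gives $\|U\|_\infty\le M_U$ for large $n$. No frequency with $|l|_\infty\le\log n$ is invalid.

By Lemma S7(ii) and Hoeffding's inequality, every cube $J_L$ contains at most $3t|J_L|$ invalid frequencies, except with probability at most $\sum_{L>\log n}e^{-t^2|J_L|}\to0$. The first $d$ frequencies lie in a cube with at most $3^kd$ elements, so at most $3^{k+1}td\le(1-p)d$ of them are then invalid. Thus both priors give $\Theta_p$ probability tending to one.

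*Step 4 (the priors are indistinguishable).* Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the data. By Pinsker's inequality and (11), removing $F-P_{L_n}F$ from the regression function changes $\mathbb P_1$ by $o(1)$ in total variation. After this removal, both regression functions lie in $\mathcal T_{L_n}$.

Let $\mu$ be the coefficient vector of the regression function in the real orthonormal trigonometric basis, and let $\mathbf H$ be the design matrix. Its rows have squared norm $|J_{L_n}|=o(n/\log n)$. By (F4), $\|\mathbf H\|_{\rm op}^2\le2n$ with probability tending to one.

On this event, the outcomes can be generated from $\tilde\mu\sim N(\mu,\sigma^2\mathbf I/(2n))$ without knowing $\mu$. One adds to $\mathbf H\tilde\mu$ independent Gaussian noise with covariance $\sigma^2\{\mathbf I-\mathbf H\mathbf H^\top/(2n)\}$. It therefore suffices to compare the two laws of $\tilde\mu$.

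These laws are products over the pairs $\{l,-l\}$, and there are three cases.

- For $l\in E$, the mean is zero under both priors, so the factors agree.
- For $|l|_\infty\le\log n$, the means are $0$ and $F_l$. By (11), these factors contribute $O((\log n)^k\omega^{-\theta})=o(1)$ to the total variation distance.
- For $l\in R$, rotation and scaling reduce the comparison to the mixtures $N(zT,1)$ and $N(zT',1)$, with $z=2\sqrt n|F_l|/\sigma$. Expand the normal density in $L^1$ to order $m$. The matching moments cancel, leaving a distance of at most $Cz^{m+1}$. These factors contribute $O(n\omega^{-\theta(m+1)})=o(1)$ in total.

Thus $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\to0$.

*Step 5 (conclusion).* For any estimator $\tilde g$, the triangle inequality gives
$$
\mathbb P_0\{\Delta(\tilde g)\ge\Delta(\phi)/2\}+\mathbb P_1\{\Delta(\tilde g-\phi)\ge\Delta(\phi)/2\}\ge1-\operatorname{TV}(\mathbb P_0,\mathbb P_1).
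$$
By Steps 3 and 4, the supremum over $\Theta_p$ of $\mathbb P\{\Delta(\tilde g-g)\ge\Delta(\phi)/2\}$ is at least $1/2-o(1)$, uniformly in $\tilde g$. By Lemma S7(i) and the choice of $\theta$, we have $\Delta(\phi)/2\ge n^{-b/(2b+2\nu+k)-\varepsilon}$ for large $n$. ∎
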